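# The Information Content of a Learned Decision Boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

How much information must an infinitely wide network store in order to fit $n$ examples of a fixed rule? And how closely does that amount determine its test error? Experiments find that the PAC-Bayes bound built from the information content is too large, yet follows the test error as the depth and the sample size change. This paper explains both observations for deep relu networks learning a smooth decision boundary of dimension $k$.

The information content is shown to be $(\mathcal C+o(1))\,n^{2k/(3k+3)}$, where $\mathcal C$ is the value of a convex variational problem. After rescaling, almost every solution is close to the minimiser of that problem. The PAC-Bayes bound, divided by the average test error of the solutions, converges to a finite constant larger than $3/2$. *This constant depends on the dimension alone.* It is the same for every depth, input density and boundary covered by the theory.

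**Contents.** 1 Introduction · 2 Related Work · 3 Networks, Tasks & Information · 4 The Cost of Threading a Boundary · 5 Information via the Decision Boundary · 6 Conclusion · A Proofs

## 1 Introduction

Bernstein and Yue (2021) measure what a network has learned by the information content $\mathcal I[V_S]$: the negative log probability that a random network fits the training set $S$. PAC-Bayesian theory turns this into a guarantee of the form

$$\text{test error}\;\lesssim\;\frac{\text{information content}}{\#\,\text{training data}}.$$

In their experiments the two sides are well separated, but they move together. Why should they? An upper bound might be loose by a factor of two for one architecture and by a factor of twenty for another. It could then rank the two in the wrong order.

This suggests a question: *is the slack in the bound the same for different networks and different tasks?* This paper proves that it is, for infinitely wide relu networks and smooth noiseless tasks, when the dimension is fixed and the sample is large. The inequality becomes

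$$\text{test error}\;\sim\;\rho_k\cdot\frac{\text{information content}}{\#\,\text{training data}},$$

where $\rho_k$ depends only on the dimension $k$ of the decision boundary.

The reason is that information and error both arise in a thin layer around the boundary. Under magnification, every part of that layer poses the same problem. Depth and data set its scale, and the scale cancels from the ratio.

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 studies the magnified problem, and Section 5 states the two main theorems. All proofs are in Appendix A.

## 2 Related Work

*When is an upper bound also a prediction?*

**Information and test error.** Haussler, Kearns and Schapire (1994) bounded the error of a random solution by the information gained from each new label. Amari (1993) found a universal law for that gain in models with finitely many parameters. For infinitely wide networks, Valle-Pérez, Camargo and Louis (2019) evaluated the information content numerically. Bernstein and Yue (2021) gave an estimator and a closed-form upper bound. Their closed form is never below $n/5$, so it cannot detect sublinear growth.

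The closest result is due to Valle-Pérez and Louis (2020). Their main assumption is that the learning curve is a power law, and they deduce that the PAC-Bayes bound is optimal up to a constant factor. That argument neither establishes the power law nor shows that different networks share the factor. In general, Bayesian evidence can be a poor guide to generalisation (Lotfi et al., 2022).

**Learning curves for kernels.** Jin, Banerjee and Montúfar (2022) obtain power laws for the evidence and the error in Gaussian process regression. Van der Vaart and van Zanten (2008) and Castillo (2008) derive posterior contraction rates by balancing a kernel norm against a small-ball probability. Reiß and Schmidt-Hieber (2020) give rates for recovering the edge of a Poisson process.

For noiseless support vector classification in dimension $d$, Paccolat, Spigler and Wyart (2021) predict the error exponent $(d-1+\xi)/(3d-3+\xi)$, where $\xi\in(0,2)$ is the order of the kernel's cusp. Their argument is a heuristic analysis of the layer around the boundary. Formally setting $d=k+1$ and $\xi=3$ gives the exponent proved here for a different learner.

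**Conditioned Gaussian fields.** A Gaussian field conditioned to be positive may rise along a deterministic profile. This effect is known as entropic repulsion (Bolthausen, Deuschel and Zeitouni, 1995; Feldheim, Feldheim and Muirhead, 2026). Here the field must change sign, and it is the slope that rises. The proofs borrow chaining and subadditivity from small-ball theory (Li and Shao, 2001), and quadratic partitions of unity from spectral theory (Cycon et al., 1987).

**This paper's contributions.** The first is a formula for the information content, including its leading constant and the shape of typical solutions (Theorem 1). The second is the corresponding formula for the test error, which shows that the slack is universal (Theorem 2). No power law is assumed, and the target is fixed rather than drawn from the prior.

## 3 Networks, Tasks & Information

Rescale the inputs to lie on the unit sphere $\mathbb S\subset\mathbb R^{k+2}$, where $k\ge1$. A random relu network of depth $L$ and infinite width is the centred Gaussian process $f$ with covariance

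$$\Sigma(x,x')=\underbrace{h\circ\dots\circ h}_{L-1}(x\cdot x'),\qquad h(t)=\tfrac1\pi\Big[\sqrt{1-t^2}+t(\pi-\arccos t)\Big]$$

(Cho and Saul, 2009; Lee et al., 2018). Write $\mathbb P$ for its law and $H$ for its reproducing kernel Hilbert space. Throughout, $L\ge3$.

**Definition 1.** A *smooth task* consists of a continuous density $p>0$ on $\mathbb S$ and a function $g\in C^\infty(\mathbb S)$ whose zero set $\Gamma$ satisfies two conditions:

1. $\Gamma$ is non-empty, and $\nabla g\neq0$ on $\Gamma$;
2. $\Gamma\cap(-\Gamma)$ has zero $k$-dimensional area.

The training set $S$ contains $n$ iid inputs from $p$, labelled by $\operatorname{sign}g$.

The second condition holds if $\Gamma$ meets its antipodal image transversally or not at all. It appears because the kernel has a second singularity at $x'=-x$.

**Definition 2.** The *error region* of $f$ is $\operatorname{Err}(f)=\{x:f(x)g(x)<0\}$, and the *test error* $\varepsilon(f)$ is its mass under $p$. The *version space* $V_S$ consists of those $f$ whose error region contains no training input. Its *information content* is $\mathcal I[V_S]=-\ln\mathbb P[V_S]$, and its *average error* is $\varepsilon(V_S)=\mathbb E[\varepsilon(f)\mid V_S]$.

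Ties have probability zero, so these definitions agree with those of Bernstein and Yue. Their Theorem 1, which they attribute to Valle-Pérez et al., says that with probability at least $1-\delta$,

$$\varepsilon(V_S)\le\frac{\mathcal I[V_S]+\ln(2n/\delta)}{n-1}.\tag{1}$$

Three exponents will recur:

$$s=\frac{k+3}2,\qquad\beta=\frac{2k}{2k+3},\qquad\alpha=\frac{2\beta}{2+\beta}=\frac{2k}{3k+3}.$$

For a centred Gaussian field $u$ and a finite signed measure $\nu$, let $\Sigma_u[\nu]$ be the variance of $\nu(u)=\int u\,d\nu$. Let $\|\nu\|_{-s}$ be the norm in the Sobolev space $H^{-s}$. The architecture enters the analysis only through the next lemma.

**Lemma 1 (The relu kernel near a boundary).**

(a) *The paths of $f$ are $C^1$, and $H=H^{s+1/2}(\mathbb S)$ with equivalent norms.*

(b) *The restriction $u=f|_\Gamma$ satisfies $\Sigma_u[\nu]\asymp\|\nu\|_{-s}^2$.*

(c) *On $\Gamma\times\Gamma$, the kernel $\Sigma(z,z')$ is smooth where $z'\ne\pm z$. Near the diagonal, it is the kernel of a classical pseudodifferential operator with principal symbol $\sigma^2|\xi|^{-2s}$. Here $\sigma^2=c_k(L-1)$, and $c_k>0$ depends only on $k$.*

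In words, networks of different depths look alike at short distances, apart from an amplitude $\sigma$.

## 4 The Cost of Threading a Boundary

Near $\Gamma$, the zero set of a solution must pass between the positive and the negative examples. The following model isolates this requirement.

**Definition 3.** Let $D$ be $\Gamma$ or a closed cube in $\mathbb R^k$, and let $\Pi$ be a unit-rate Poisson process on $D\times\mathbb R$. For a function $u$ on $D$ and a parameter $\theta\ge0$, put

$$R(u)=\{(z,y):y\text{ lies strictly between }0\text{ and }u(z)\},$$

$$W(u)=\mathbf 1\{\Pi\cap R(u)=\emptyset\}\,e^{-\theta\int|u|}.$$

The *threading cost* of a Gaussian field $u$ is $F(u)=-\ln\mathbb E\,W(u)$, where $\Pi$ is held fixed. Write $F_A(u)=F(\mathbf 1_Au)$.

At $\theta=0$, this is the information needed to pass the graph of $u$ below every upper point and above every lower point. The parameter $\theta$ charges for the volume of $R(u)$, which will correspond to test error.

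Let $u_\mu$ be the stationary Gaussian field on $\mathbb R^k$ with covariance operator $(\mu^2-\Delta)^{-s}$.

**Lemma 2 (Cost per unit area).** *There is a function $\kappa(\theta)$, depending only on $k$, such that for every cube $Q$,*

$$\lambda^{-\beta}F_Q(\lambda u_1)\to\kappa(\theta)\,|Q|\quad\text{in }L^1\text{ as }\lambda\to\infty.$$

*It is concave, with $0<\kappa(0)<\infty$ and $0<\kappa'(0+)\le\beta\kappa(0)$.*

The same function governs the network on a curved boundary.

**Lemma 3 (Area law).** *For $u=f|_\Gamma$ and every continuous $\omega>0$ on $\Gamma$,*

$$\lambda^{-\beta}F(\lambda\omega u)\to\kappa(\theta)\int_\Gamma(\sigma\omega)^\beta\quad\text{in probability as }\lambda\to\infty.$$

The difficulty is that the constraints are not symmetric under $u\mapsto-u$, so extra variance can make them easier to satisfy. The usual comparison inequalities for small balls therefore fail. Lemmas 5 and 6 in the appendix replace them.

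## 5 Information via the Decision Boundary

### 5.1 The Information Content

To see where the exponent comes from, suppose that $f$ crosses zero with slope $A$. This costs about $A^2$ nats. Over a distance $r$, the network departs from an affine function by about $r^{3/2}$, which moves its zero set by $r^{3/2}/A$. The data notice this when $nr^{k+3/2}/A\approx1$. Each patch of that size costs about one nat, for a total of $r^{-k}=(n/A)^\beta$. The two costs balance at $A^2\approx n^\alpha$.

The exact statement optimises over whole functions. On the cone $\mathcal M=\{m\in H:mg\ge0\}$, define

$$J_\theta(m)=\frac12\|m\|_H^2+\kappa(\theta)\int_\Gamma\left(\frac{\sigma p}{|\nabla m|}\right)^{\beta}.\tag{2}$$

Say that an event holds *whp* if its probability over the data tends to one. Call a set of networks *rare* if, for some $c>0$, its probability under $\mathbb P[\,\cdot\mid V_S]$ is whp at most $\exp(-cn^\alpha)$.

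**Theorem 1 (Information content and limit shape).** *For every smooth task and every depth $L\ge3$, the functional $J_0$ has a unique minimiser $m_*\in\mathcal M$. Its value $\mathcal C=J_0(m_*)$ lies in $(0,\infty)$, and*

$$\frac{\mathcal I[V_S]}{n^\alpha}\to\mathcal C\quad\text{in probability.}$$

*For every $r>0$, the networks with $\|n^{-\alpha/2}f-m_*\|_{C^1}\ge r$ are rare.*

So although the labels prescribe only signs, a typical solution has a definite profile over the whole input space.

Differentiating $J_0(tm_*)$ at $t=1$ shows that the first term of (2) accounts for a fraction $\alpha/2<1/3$ of the information. The rest pays for the fine placement of the boundary.

### 5.2 The Test Error

Define

$$\rho_k=\frac2{2+\beta}\cdot\frac{\kappa'(0+)}{\kappa(0)}.$$

By Lemma 2, this number depends only on $k$, and $0<\rho_k\le\alpha<2/3$.

**Theorem 2 (Universal slack).** *In the setting of Theorem 1, for every $\zeta>0$ the networks with $|n^{1-\alpha}\varepsilon(f)-\rho_k\mathcal C|\ge\zeta$ are rare. Consequently, in probability,*

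$$n^{\frac{k+3}{3k+3}}\,\varepsilon(V_S)\to\rho_k\,\mathcal C\qquad\text{and}\qquad\frac{n\,\varepsilon(V_S)}{\mathcal I[V_S]}\to\rho_k.$$

Three consequences follow.

First, for fixed $\delta$, the bound (1) exceeds the true average error by the limiting factor $1/\rho_k\ge3(k+1)/(2k)$. It always has the right order and is never asymptotically exact.

Second, take any two depths and any two smooth tasks in the same dimension. The ratio of their average errors has the same limit as the ratio of their information contents. In particular, choosing among finitely many depths by Bayesian evidence asymptotically attains the least average error among them.

Third, solutions that generalise noticeably better than average are exponentially rare, just as worse ones are.

## 6 Conclusion

For smooth tasks, the information content of an infinitely wide network is a kernel norm plus an integral over the decision boundary. The test error is a fixed multiple of the information per example. This accounts for a bound that is slack but follows the right trends.

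The results concern random solutions at infinite width and fixed dimension. They say nothing directly about gradient descent, or about how large $n$ must be on image data. They exclude boundaries with antipodal symmetry, such as equators. The constants $\kappa(0)$ and $\rho_k$ are defined by a limit, and this paper does not evaluate them.

## A Proofs

All Gaussian fields are centred. The symbols $\mathbb P,\mathbb E$ refer to these fields, and $\mathbf P,\mathbf E$ refer to the points. Constants may depend on $k$ and $\theta$, and, when working on $\mathbb S$ or $\Gamma$, on the task and the depth.

The following standard facts are used. For the first three, see Bogachev (1998).

- **(S1)** For countably many jointly Gaussian variables, $\mathbb P[|\xi_i|\le t_i\ \forall i]\ge\prod_i\mathbb P[|\xi_i|\le t_i]$ (Šidák).
- **(S2)** If $\Sigma_u\le\Sigma_{u'}$ for continuous fields, then $u'$ has the law of $u+w$ with $w$ continuous, Gaussian and independent of $u$. If $\Phi$ is bounded and log-concave, so is $v\mapsto\mathbb E\Phi(u+v)$. If $\Phi$ is also even, then $\mathbb E\Phi(u+w)\le\mathbb E\Phi(u)$.
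- **(S3)** If $f$ is Gaussian in a separable Banach space with Cameron–Martin space $H$, then $f/\sqrt N$ satisfies a large deviation principle with speed $N$ and rate $\frac12\|\cdot\|_H^2$. The rate has compact sublevel sets, and the family is exponentially tight.
- **(S4)** Under a Gaussian measure conditioned on a convex set, two events at Cameron–Martin distance at least $r$ have probabilities whose product is at most $e^{-r^2/4}$ (Bobkov and Ledoux, 2000).
- **(S5)** An increasing and a decreasing function of a Poisson process have non-positive covariance (Harris's inequality; Last and Penrose, 2017).
- **(S6)** The unit ball of $H^s(\Gamma)$ has a $\tau$-net in the supremum norm of size at most $\exp(C\tau^{-k/s})$ (Birman and Solomyak, 1967).
- **(S7)** If a symmetric classical pseudodifferential operator on $\Gamma$ has order $-2s$ and principal symbol bounded in modulus by $\eta|\xi|^{-2s}$, then its quadratic form is bounded in modulus by $2\eta\|\cdot\|_{-s}^2+K\|\cdot\|_{-s-1}^2$ for some $K$ (Gårding's inequality; Taylor, 2011, Chapter 7).

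### A.1 The Kernel

*Proof of Lemma 1.* Bietti and Bach (2021, Corollary 2) prove that for $L\ge3$ the eigenvalue of $\Sigma$ on harmonics of degree $\ell$ is asymptotic to a positive multiple of $\ell^{-k-4}$. The multiple depends on the parity of $\ell$.

No eigenvalue vanishes. Indeed, $\Sigma$ is a power series in $x\cdot x'$ with non-negative coefficients, and $(x\cdot x')^j$ contributes positively to exactly the degrees $j,j-2,\dots$. This identifies $H$.

Since $H$ embeds in $C^{1,1/2}$, Kolmogorov's criterion applied to the mean-square gradient gives $C^1$ paths. Restriction maps $H^{s+1/2}(\mathbb S)$ boundedly onto $H^s(\Gamma)$, and $\Sigma_u[\nu]=\sup_{\|m\|_H\le1}\nu(m)^2$. This gives (b).

For (c), $h$ is smooth on $(-1,1)$ and maps this interval into itself. For an angle $\vartheta\in[0,\pi]$,

$$h(\cos\vartheta)=\cos\vartheta+\tfrac1\pi(\sin\vartheta-\vartheta\cos\vartheta).$$

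So each layer acts on small angles by a convergent series $\vartheta-\vartheta^2/(3\pi)+\cdots$. It follows that near the diagonal $\Sigma=a(\vartheta^2)+\vartheta^3b(\vartheta^2)$, with $a,b$ analytic and $b(0)=(L-1)/(3\pi)$.

On $\Gamma\times\Gamma$, the function $\vartheta^2$ is smooth near the diagonal, and its quadratic part is the metric of $\Gamma$. The singular part of $\Sigma$ therefore expands in terms homogeneous in $z-z'$ of degrees $3,4,\dots$. Such a kernel is classical of order $-k-3$, and its principal symbol is the Fourier transform of its leading term (Taylor, 2011, Chapter 7). Away from the origin, the transform of $|z|^3/(3\pi)$ is $c_k|\xi|^{-k-3}$ with $c_k>0$. ∎

### A.2 Comparing Threading Costs

The weight $W$ is log-concave and at most one. Three elementary rules will be used repeatedly.

- **(R1)** If $0\le\chi\le1$, then $F(\chi u)\le F(u)$.
- **(R2)** Let $u^j$ be independent fields. If $\chi_j\ge0$ vanishes off $A_j$ and $\sum_j\chi_j\le1$, then $F(\sum_j\chi_ju^j)\le\sum_jF_{A_j}(u^j)$.
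- **(R3)** The mean cost of $u$ at parameter $\theta$ is at most the mean cost of $(1+\theta)u$ at parameter $0$.

The first two follow from $R(\sum_j\chi_ju^j)\subset\bigcup_jR(\mathbf 1_{A_j}u^j)$. For the third, $e^{-\theta\int|u|}$ is the probability that an independent Poisson process of rate $\theta$ misses $R(u)$. Apply Jensen's inequality, merge the two processes and stretch the vertical axis.

Call a continuous field on a unit cube *$(b,\gamma)$-regular* if the standard deviation of $u(z)$ is at most $b$, and that of $u(z+t)-2u(z)+u(z-t)$ is at most $b|t|^\gamma$. On $\Gamma$, require this in a fixed finite cover by coordinate cubes. By Sobolev embedding, $\Sigma_u\lesssim\|\cdot\|_{-s}^2$ implies regularity with $\gamma=3/2$, and $\Sigma_u\lesssim\|\cdot\|_{-s-1}^2$ implies it with $\gamma=2$.

**Lemma 4 (Rough bounds).** *Let $D$ be a unit cube or $\Gamma$.*

(a) *If $u$ is $(b,2)$-regular, then $\mathbf EF(u)\le C(1+b)^{k/(k+2)}$.*

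(b) *If $u$ is $(1,3/2)$-regular and $A\subset D$ is closed, then $\mathbf EF_A(\lambda u)\le(C|A|+o(1))\lambda^\beta$, uniformly in $u$.*

*On a finite union of unit cubes these bounds add, without any independence.*

*Proof.* By (R3), take $\theta=0$. Let $u$ be $(b,\gamma)$-regular, where $b=\lambda$ in case (b). Choose $\ell\ge0$ with $2^{\ell(k+\gamma)}\asymp1+b$.

Successive multilinear interpolation on dyadic grids gives $u=\sum_{j\ge0}\sum_z\xi_{j,z}e_{j,z}$, where the $e_{j,z}$ are the hat functions at spacing $2^{-j}$. For $j\ge1$, each coefficient is $-1/2$ times an average of second differences. Every coefficient thus has standard deviation at most $Cb2^{-j\gamma}$.

Let $Y_{j,z}$ be the least $|y|$ among the points of $\Pi$ over the support of $e_{j,z}$. It is exponential with rate at most $C2^{-jk}$. All constraints over $A$ hold provided that

$$|\xi_{j,z}|\le\tfrac13\,2^{-|j-\ell|}\,Y_{j,z}$$

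for every hat function whose support meets $A$. Let $n_j$ count these at level $j$.

For standard normal $\xi$, the function $\psi(t)=-\ln\mathbb P[|\xi|\le t]$ is integrable on $(0,\infty)$ and is at most $C+\ln_+(1/t)$. So $\mathbf E\psi(Y)\le C\ln(1+r)$ when $Y$ is exponential with rate $r$. By (S1),

$$\mathbf EF_A(u)\le C\sum_{i\ge-\ell}n_{\ell+i}\,\ln\!\big(1+C2^{-i(k+\gamma)+|i|}\big).$$

Now $n_j\le C2^{jk}$ and $\limsup_j2^{-jk}n_j\le C|A|$. The series $\sum_{i\in\mathbb Z}2^{ik}\ln(1+C2^{-i(k+\gamma)+|i|})$ converges because $\gamma>1$. Both claims follow, the second by dominated convergence.

For several cubes or charts, apply (S1) to all their coefficients at once. ∎

The next lemma limits how much independent noise can help. Write $\Sigma_u\nu$ for the function $z\mapsto\mathbb E[u(z)\nu(u)]$.

**Lemma 5 (Adding noise).** *For a continuous Gaussian field $u$ on $D$, there is a finite signed measure $\nu$, depending on $\Pi$, such that:*

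(a) *$F(u+w)\ge F(u)-\frac12\Sigma_w[\nu]$ for every independent continuous Gaussian field $w$;*

(b) *$R(\Sigma_u\nu)$ contains no point of $\Pi$;*

(c) *$\Sigma_u[\nu]\le2F(u)$.*

*Proof.* By (S2), $\phi(v)=-\ln\mathbb EW(u+v)$ is convex on $C(D)$. It is bounded near $0$, because $W$ is bounded away from zero on a small ball, and centred balls have positive Gaussian measure. So it has a continuous subgradient: there is a measure $\nu$ with $\phi(v)\ge\phi(0)-\nu(v)$ for all $v$. Averaging $e^{-\phi(w)}$ over $w$ gives (a).

Let $\bar u=\mathbb E[uW(u)]/\mathbb EW(u)$. For any measure $\nu'$, the Cameron–Martin formula shows that $t\mapsto\phi(t\Sigma_u\nu')$ has derivative $-\nu'(\bar u)$ at zero. Hence $\nu(\Sigma_u\nu')=\nu'(\bar u)$, which means that $\Sigma_u\nu=\bar u$. The constraints are convex, so $\bar u$ satisfies them. This is (b).

Finally, Jensen's inequality gives

$$e^{\Sigma_u[\nu]/2}=\mathbb Ee^{\nu(u)}\ge\mathbb E[W(u)e^{\nu(u)}]\ge e^{-F(u)+\nu(\bar u)}.$$

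Since $\nu(\bar u)=\Sigma_u[\nu]$, this is (c). ∎

**Lemma 6 (Only the singularity matters).** *Suppose that $\Sigma_u\asymp\|\cdot\|_{-s}^2$ on $D$, and that*

$$|\Sigma_{u'}-\Sigma_u|\le\eta\,\Sigma_u+K\|\cdot\|_{-s-1}^2$$

*for some $K$ and some $0<\eta\le1/10$. Then*

$$\mathbf E\Big((1-4\eta)F(\lambda u)-F\big((1+2\eta)\lambda u'\big)\Big)_+=o(\lambda^\beta).$$

*Proof.* Let $w$ be independent with $\Sigma_w=K\|\cdot\|_{-s-1}^2$, and put $u''=(u'+w)/\sqrt{1-\eta}$. Rules (R1) and (R2), with weights $1-\eta$ and $\eta$, give

$$F(\lambda u'')\le F\big((1+2\eta)\lambda u'\big)+F(2\lambda w/\eta).$$

The last term has mean $o(\lambda^\beta)$ by Lemma 4(a), since $k/(k+2)<\beta$.

Also $0\le\Sigma_{u''}-\Sigma_u\le3\eta\Sigma_u+3K\|\cdot\|_{-s-1}^2$. Apply Lemma 5 to $\lambda u$, and let $\nu$ be $\lambda$ times the resulting measure. Then $\Sigma_u[\nu]\le2F(\lambda u)$, the function $\lambda\Sigma_u\nu$ satisfies the constraints, and

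$$F(\lambda u'')\ge(1-3\eta)F(\lambda u)-\tfrac32K\|\nu\|_{-s-1}^2.\tag{3}$$

To control the last term, observe that for every $\tau>0$ there is a constant $K_\tau$ such that all measures on $D$ satisfy

$$\|\nu\|_{-s-1}^2\le\tau\,\Sigma_u[\nu]+K_\tau\|\Sigma_u\nu\|_\infty^2.\tag{4}$$

Otherwise there would be measures with $\Sigma_u[\nu_j]=1$, $\|\Sigma_u\nu_j\|_\infty\to0$ and $\|\nu_j\|_{-s-1}^2\ge\tau$. Their $\Sigma_u$-inner product with any fixed measure on $D$ tends to zero, so they tend weakly to zero in $H^{-s}$. Rellich's theorem then gives norm convergence in $H^{-s-1}$, a contradiction.

Let $G$ be the event that within distance $r$ of every $z\in D$ there is a point of $\Pi$ with height in $(0,r\lambda)$, and another with height in $(-r\lambda,0)$. For fixed $r$, $\mathbf P[G]\to1$.

The function $\Sigma_u\nu$ has Lipschitz constant at most $C\Sigma_u[\nu]^{1/2}$, by Cauchy–Schwarz and Sobolev embedding. So on $G$,

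$$\|\Sigma_u\nu\|_\infty\le r+Cr\,\Sigma_u[\nu]^{1/2}.$$

Choose $\tau$ small and then $r$ small. By (4), the term subtracted in (3) is at most $\eta F(\lambda u)+1$ on $G$.

Finally, $G$ and $F(\lambda u)$ are increasing in $\Pi$. By (S5) and Lemma 4(b),

$$\mathbf E[F(\lambda u);G^c]\le\mathbf P[G^c]\,\mathbf EF(\lambda u)=o(\lambda^\beta).\qquad∎$$

### A.3 The Area Law

*Proof of Lemma 2.* First take $Q=[0,1]^k$, and define $\kappa=\liminf\lambda^{-\beta}\mathbf EF_Q(\lambda u_1)$. This is finite by Lemma 4.

The map $(z,y)\mapsto(Mz,M^{-k}y)$ preserves the Poisson law, and $u_{\mu M}(\cdot/M)$ has the law of $M^{-3/2}u_\mu$. Therefore

$$F_Q(\lambda M^{k+3/2}u_{\mu M})\overset d=F_{MQ}(\lambda u_\mu).\tag{5}$$

*Step 1: gluing independent fields.* Fix a small $\eta>0$. Choose smooth non-negative functions $\chi_*$ and $\chi_j$, $j\in\mathbb Z^k$, with $\chi_*^2+\sum_j\chi_j^2=1$. The $\chi_j$ are translates of one function supported inside $Q$. The function $\chi_*$ is periodic, and its support $A$ satisfies $|A\cap Q|\le\eta^2$. With independent copies of $u_\mu$, put

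$$\tilde u=\chi_*u^*+\sum_j\chi_ju^j.$$

Let $\mathsf B=(1-\mu^{-2}\Delta)^{-s/2}$, and let $\chi=\pm\chi_*+\sum_j\pm\chi_j$ with independent fair signs. Up to a common factor, $\Sigma_{\tilde u}[\nu]$ is the mean of $\|\mathsf B\chi\nu\|_{L^2}^2$ over the signs, and $\Sigma_{u_\mu}[\nu]$ is the mean of $\|\chi\mathsf B\nu\|_{L^2}^2$.

The semiclassical calculus gives $\|\mathsf B\chi\mathsf B^{-1}-\chi\|_{L^2\to L^2}\le C/\mu$, where $C$ depends only on bounds for finitely many derivatives of $\chi$ (Zworski, 2012, Chapter 4). So one can fix $\mu\ge1$ with $|\Sigma_{\tilde u}-\Sigma_{u_\mu}|\le\eta\Sigma_{u_\mu}$ on all of $\mathbb R^k$.

Apply Lemma 5(a,c) to $\sqrt{1-\eta}\,\lambda u_\mu$, and then use (R1) and (R2). For every integer $M\ge1$,

$$(1-3\eta)F_{MQ}\big((1-\eta)\lambda u_\mu\big)\le F_{MQ}(\lambda\tilde u)\le\sum_jF_{Q+j}\Big(\frac{\lambda u^j}{1-\eta}\Big)+F_{A\cap MQ}\Big(\frac{\lambda u^*}\eta\Big).\tag{6}$$

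The sum has $M^k$ iid terms.

*Step 2: restoring low frequencies.* Write $u_1=u_{\mu M}+w$ with independent summands. The spectral density of $w$ is at most a constant times

$$\min\{(1+|\xi|^2)^{-s},\ (\mu M)^2|\xi|^{-2s-2}\}.$$

Its integral against $|\xi|^4$ is $O(\mu M)$, so $w$ is $(C\sqrt{\mu M},2)$-regular. Put $\Lambda=(1-\eta)^2\lambda M^{k+3/2}$. By (R2),

$$F_Q(\Lambda u_1)\le F_Q\Big(\frac{\Lambda u_{\mu M}}{1-\eta}\Big)+F_Q\Big(\frac{\Lambda w}\eta\Big).\tag{7}$$

By (5), the first term on the right has the law of the cost on the left of (6).

*Step 3: taking limits.* By Lemma 4, the last terms of (6) and (7) have total mean at most

$$M^k\big[(C\eta^{2-\beta}+o(1))\lambda^\beta+C_{\eta,\mu}\lambda^{k/(k+2)}\big],$$

where $o(1)\to0$ as $\lambda\to\infty$, uniformly in $M$.

Any two of the fields $u_\mu$ satisfy the hypothesis of Lemma 6 for every $\eta$. So there are arbitrarily large $\lambda$ for which each iid term in (6) has mean at most $(\kappa+O(\eta))\lambda^\beta$. Fix a sufficiently large such $\lambda$, and let $M\to\infty$. Since $\Lambda^\beta=(1-\eta)^{2\beta}\lambda^\beta M^k$, the law of large numbers gives

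$$\limsup\mathbf E\big(\Lambda^{-\beta}F_Q(\Lambda u_1)-\kappa\big)_+=O(\eta).$$

Consecutive values of $\Lambda$ have ratio tending to one, so (R1) extends this to all $\Lambda\to\infty$. As $\eta$ is arbitrary, the positive part tends to zero in mean. By the definition of $\kappa$, so does the negative part. Other cubes follow from (5) and Lemma 6.

*Step 4: properties of $\kappa$.* Each cost is concave in $\theta$ by Hölder's inequality, so $\kappa$ is concave. Rule (R3) gives $\kappa(\theta)\le(1+\theta)^\beta\kappa(0)$.

For a lower bound, take a non-zero smooth bump $\psi$ supported inside $Q$. Put $\psi_j=cM^{-3/2}\psi(M\cdot-j)$ for $j\in\{0,\dots,M-1\}^k$. For small $c$, interpolation between integer Sobolev norms gives $\|\sum_jt_j\psi_j\|_{H^s}^2\le\sum_jt_j^2$. So the covariance of $u_1$ dominates that of $\sum_j\xi_j\psi_j$, where the $\xi_j$ are iid standard normals. By Jensen's inequality and (S2),

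$$\mathbf EF_Q(\lambda u_1)\ge-\ln\mathbb Ee^{-(1+\theta)\lambda\int_Q|u_1|}\ge-M^k\ln\mathbb Ee^{-c'(1+\theta)\lambda M^{-k-3/2}|\xi_0|}.$$

Taking $M^{k+3/2}\asymp(1+\theta)\lambda$ gives $\kappa(\theta)\ge c''(1+\theta)^\beta$, with $c''>0$ independent of $\theta$. Thus $\kappa$ is positive and unbounded. Concavity forces $\kappa'(0+)>0$, and the upper bound gives $\kappa'(0+)\le\beta\kappa(0)$. ∎

*Proof of Lemma 3.* By (R1), it suffices to treat smooth $\omega$. Fix a small $\eta>0$.

Every point of $\Gamma$ has area-preserving coordinates in which the metric at that point is Euclidean. The set $\Gamma\cap(-\Gamma)$ is closed and null. One can therefore choose finitely many disjoint closed cubes $Q_j$ in such coordinates, with the following properties:

- they avoid $-\Gamma$;
- slightly smaller concentric cubes $Q_j'$ cover all but area $\eta^2$ of $\Gamma$;
- on $Q_j$, the symbol $\sigma^2\omega^2|\xi|^{-2s}$ is within a factor $1\pm\eta$ of $b_j^2|\xi|_{\rm Eucl}^{-2s}$, where $b_j$ is a value of $\sigma\omega$ on $Q_j$;
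- $\sum_jb_j^\beta|Q_j|=\int_\Gamma(\sigma\omega)^\beta+O(\eta)$.

Choose smooth non-negative cutoffs with $\chi_*^2+\sum_j\chi_j^2=1$, where $\chi_j$ is supported inside $Q_j$ and equals one on $Q_j'$. Let $u^j$ be independent copies of $u_1$ in these coordinates, and put

$$\tilde u=\chi_*\omega u+\sum_j\chi_jb_ju^j.$$

The covariance kernel of $\tilde u$ minus that of $\omega u$ is

$$\sum_jb_j^2\chi_j(z)\chi_j(z')\,\mathbb E[u^j(z)u^j(z')]-\big(1-\chi_*(z)\chi_*(z')\big)\,\omega(z)\omega(z')\,\Sigma(z,z').$$

This vanishes near antipodal pairs. By Lemma 1(c), it defines a classical operator with principal symbol $O(\eta)|\xi|^{-2s}$. So (S7) and Lemma 1(b) give

$$|\Sigma_{\tilde u}-\Sigma_{\omega u}|\le O(\eta)\,\Sigma_{\omega u}+K\|\cdot\|_{-s-1}^2.$$

After rearranging, the same holds with $\Sigma_{\tilde u}$ on the right. Moreover $\Sigma_{\tilde u}\asymp\|\cdot\|_{-s}^2$, because $\nu=\chi_*(\chi_*\nu)+\sum_j\chi_j(\chi_j\nu)$ and smooth multipliers are bounded on $H^{-s}$. Thus Lemma 6 compares $\omega u$ and $\tilde u$ in both directions.

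By (R1), independence and (R2),

$$\sum_jF_{Q_j'}(\lambda b_ju^j)\le F(\lambda\tilde u)\le\sum_jF_{Q_j}\Big(\frac{\lambda b_ju^j}{1-\eta}\Big)+F_{\operatorname{supp}\chi_*}\Big(\frac{\lambda\omega u}\eta\Big).$$

By Lemma 2, each sum divided by $\lambda^\beta$ converges in $L^1$ to $\kappa\int_\Gamma(\sigma\omega)^\beta+O(\eta)$. By Lemma 4, the last term has mean $O(\eta)\lambda^\beta$ for large $\lambda$. Let $\eta\to0$. ∎

### A.4 Information Content

In this section and the next, $S$ is a Poisson process of intensity $np$. Section A.6 returns to exactly $n$ examples. Put

$$N=n^\alpha,\qquad\lambda=n/\sqrt N,\qquad\hat f=f/\sqrt N,\qquad u=f|_\Gamma.$$

Note that $\lambda^\beta=N$. Balls are taken in $C^1(\mathbb S)$.

**Coordinates near the boundary.** Describe a point near $\Gamma$ by its nearest point $z\in\Gamma$ and a normal coordinate $t$ with the sign of $g$. Integrating the density along each normal, choose $t$ so that the input distribution is exactly $dz\,dt$. Then $\partial_t$ is a continuous vector field. Every $m\in\mathcal M$ vanishes on $\Gamma$, and

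$$a_m:=\partial_tm|_\Gamma=|\nabla m|/p.$$

In the coordinates $(z,y)=(z,-nt)$, the nearby inputs form a unit-rate Poisson process. Complete it independently to a process $\Pi$ on $\Gamma\times\mathbb R$. For a region $E$, write $|E|$ for its expected number of points, so that $|\operatorname{Err}(f)|=n\varepsilon(f)$.

Let $m\in\mathcal M$, let $\Gamma'\subset\Gamma$ be closed, and let $a>0$ be continuous on $\Gamma'$. Put $T=\{z\in\Gamma',\ |t|\le t_1\}$. For every sufficiently small $t_1$, there is a ball $B$ around $m$ such that all $\hat f\in B$ satisfy

$$R(\mathbf 1_{\Gamma'}\lambda u/a)\subset\operatorname{Err}(f)\cap T\qquad\text{if }a>a_m\text{ on }\Gamma',\tag{8}$$

$$R(\mathbf 1_{\Gamma'}\lambda u/a)\supset\operatorname{Err}(f)\cap T\qquad\text{if }a<a_m\text{ on }\Gamma'.\tag{9}$$

Indeed, throughout $T$ one has $\partial_tf\le\sqrt Na$ in the first case and $\partial_tf\ge\sqrt Na$ in the second. Compare $f(z,t)$ with $u(z)+\sqrt Na(z)t$, which vanishes at $y=\lambda u(z)/a(z)$. This zero lies in $T$ when $B$ is small.

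**Separating the boundary values.** Let $H_0=\{m\in H:m|_\Gamma=0\}$. Split $f=f_0+f_1$ into independent fields with Cameron–Martin spaces $H_0$ and $H_0^\perp$. Then $u=f_1|_\Gamma$. For any $r,K>0$ and any continuous $a>0$, whp,

$$\mathbb E\big[W(\lambda u/a);\ \|\hat f_1\|_{C^1}\ge r\big]\le e^{-KN}.\tag{10}$$

To prove this, use (S3) to choose $K'$ so that $\|\hat f_1\|_{C^1}>K'$ has probability $o(e^{-KN})$. The only element of $H_0^\perp$ that vanishes on $\Gamma$ is zero. By compactness of sublevel sets, there is therefore a $\tau>0$ for which the event

$$\|\hat f_1\|_{C^1}\ge r,\qquad\sup_\Gamma|\hat f_1|\le\tau$$

also has probability $o(e^{-KN})$.

Now $\lambda u=n\hat f_1$ on $\Gamma$, and the points $(z,y/n)$ become dense on both sides of $\Gamma\times\{0\}$. So whp, every function with $\|\hat f_1\|_{C^1}\le K'$ and $W(\lambda u/a)>0$ has $\sup_\Gamma|\hat f_1|\le\tau$. This proves (10).

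*Proof of Theorem 1.* Set $J_\theta=\infty$ off $\mathcal M$. It is finite at $g$. By (S3) and Fatou's lemma, it has compact sublevel sets in $C^1$. It is strictly convex where finite, because $a_m$ is linear in $m$. So it has a unique minimiser $m_\theta$, with value $\mathcal J(\theta)\in(0,\infty)$. Rescaling $m$ in (2) gives

$$\mathcal J(\theta)=\mathcal C\,\big(\kappa(\theta)/\kappa(0)\big)^{2/(2+\beta)}.\tag{11}$$

Define

$$Z_\theta(B)=\mathbb E\big[e^{-\theta n\varepsilon(f)};\ f\in V_S,\ \hat f\in B\big],$$

and write $Z_\theta$ when $B$ is the whole space.

*Upper bound.* The claim is that for each $m\in C^1$ and each $b<J_\theta(m)$, some ball $B$ around $m$ satisfies $Z_\theta(B)\le e^{-bN}$ whp.

If $m\notin H$, this follows from (S3). If $mg<0$ somewhere, all functions near $m$ err on a common open set, which whp contains an input.

Otherwise $m\in\mathcal M$. Take $a=a_m+\eta$, and a ball $B$ of small radius $r$. By (8), (10) and independence, whp,

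$$Z_\theta(B)\le\mathbb P\big[\|\hat f_0-m\|_{C^1}\le2r\big]\,e^{-F(\lambda u/a)}+e^{-KN}.\tag{12}$$

By (S3), the exponential decay rate of the first factor tends to $\frac12\|m\|_H^2$ as $r\to0$. By Lemma 3, that of the second is $\kappa(\theta)\int_\Gamma(\sigma/a)^\beta$. As $\eta\to0$, this increases to the boundary term of $J_\theta(m)$. Choosing $\eta$ small, then $r$ small and $K>b$, proves the claim.

Exponential tightness and a finite covering now give, for every closed set $B$ and every $b<\inf_BJ_\theta$,

$$Z_\theta(B)\le e^{-bN}\quad\text{whp}.\tag{13}$$

*Lower bound.* Put $m=m_\theta+\eta g$ and $a=(1-\eta)a_m>0$. Since $mg>0$ off $\Gamma$, inclusion (9) gives $\operatorname{Err}(f)\subset R(\lambda u/a)$ whenever $\|\hat f-m\|_{C^1}<2r$, for small $r$. By (10), whp,

$$Z_\theta\ge\mathbb P\big[\|\hat f_0-m\|_{C^1}<r\big]\,\big(e^{-F(\lambda u/a)}-e^{-KN}\big).$$

Take $K$ large, apply (S3) and Lemma 3, and note that $a\ge(1-\eta)a_{m_\theta}$. Letting $\eta\to0$ and combining with (13) yields

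$$-N^{-1}\ln Z_\theta\to\mathcal J(\theta)\quad\text{in probability, for each }\theta\ge0.\tag{14}$$

At $\theta=0$, this is the formula for $\mathcal I[V_S]$. Outside any open ball around $m_*$, the infimum of $J_0$ exceeds $\mathcal C$. By (13) and (14), the networks with $\hat f$ outside that ball are rare. ∎

### A.5 Test Error

*Proof of Theorem 2.* Put $x_*=\rho_k\mathcal C$ and fix $\zeta>0$. By (11), $\mathcal J$ is concave with $\mathcal J'(0+)=x_*$. Write $\mathbb P_S=\mathbb P[\,\cdot\mid V_S]$.

*Step 1: small errors.* Markov's inequality gives

$$\mathbb P_S\big[n\varepsilon\le(x_*-\zeta)N\big]\le e^{\theta(x_*-\zeta)N}\,Z_\theta/Z_0.$$

By (14) with $\theta$ small, these networks are rare. In the other direction,

$$\mathbb P_S\big[n\varepsilon\le(x_*+\zeta)N\big]\ge Z_\theta/Z_0-e^{-\theta(x_*+\zeta)N}.$$

Since $\mathcal J(\theta)-\mathcal J(0)\le\theta x_*$ and $\theta>0$ is arbitrary, it follows that for every $c>0$,

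$$\mathbb P_S\big[n\varepsilon\le(x_*+\zeta)N\big]\ge e^{-cN}\quad\text{whp}.\tag{15}$$

The remaining steps turn (15) into an upper bound on the error of almost all solutions.

*Step 2: errors away from the steep part of the boundary.* Put $a_*=a_{m_*}$. Since $a_*^{-\beta}$ is integrable, there is an $a_0>0$ with

$$\kappa(0)\int_{\{a_*<2a_0\}}(\sigma/a_*)^\beta<\zeta/8.$$

Let $\Gamma'=\{a_*\ge a_0\}$ and $T=\{z\in\Gamma',\ |t|\le t_1\}$. The claim is that for each small $t_1$, the networks with $|\operatorname{Err}(f)\setminus T|\ge\zeta N$ are rare.

Hold out each input outside $T$ independently with probability $1/2$. Let $Z'(B)$ be the analogue of $Z_0(B)$ for the retained inputs. Within $|t|\le t_1$, halving the coordinate $y$ over $\Gamma\setminus\Gamma'$ restores their rate to one.

Choose a continuous $\chi$ with values in $[1/2,1]$, equal to $1/2$ off $\Gamma'$ and to $1$ where $a_*\ge2a_0$. The proof of (12) at $m_*$ then applies to $Z'(B)$, with $\lambda\chi u/a$ in place of $\lambda u/a$. By the choice of $a_0$, a small ball $B$ around $m_*$ satisfies $Z'(B)\le e^{-(\mathcal C-\zeta/8)N}$ whp.

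The held-out inputs are independent of the retained ones. A network with $|\operatorname{Err}(f)\setminus T|\ge\zeta N$ fits them with probability at most $e^{-\zeta N/2}$. By Markov's inequality, the prior mass of such networks with $f\in V_S$ and $\hat f\in B$ is whp at most $e^{-(\mathcal C+\zeta/4)N}$. The claim now follows from Theorem 1.

*Step 3: typical solutions are hemmed in by the data.* Choose $\eta,\tau>0$ so small that

$$(1+\eta)\Big(\frac{x_*+2\zeta}{1-\eta}+\frac{2\tau\operatorname{area}(\Gamma)}{a_0}\Big)\le x_*+3\zeta.\tag{16}$$

Using (8) and (9), fix $t_1$ and a ball $B$ around $m_*$ such that all $\hat f\in B$ satisfy

$$R\big((1-\eta)\mathbf 1_{\Gamma'}\lambda u/a_*\big)\subset\operatorname{Err}(f)\cap T\subset R\big((1+\eta)\mathbf 1_{\Gamma'}\lambda u/a_*\big).\tag{17}$$

Let $\mathcal N$ be a net of $\{v|_\Gamma:\|v\|_H^2\le\delta N\}$ with mesh $\tau N/\lambda$ in the supremum norm. Since $(n/N)^{k/s}=N$, fact (S6) allows

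$$\ln\#\mathcal N\le C(\sqrt\delta/\tau)^{k/s}N.$$

Fix $\delta>0$ so that this is at most $\zeta N/2$. For a network $f$ and $v\in\mathcal N$, define

$$w_v=\operatorname{sign}(u+v)\,\big(|u+v|-\tau N/\lambda\big)_+,\qquad R_v=R\big((1-\eta)\mathbf 1_{\Gamma'}\lambda w_v/a_*\big).$$

Call $f$ *loose* if some $R_v$ lies in $T$, has $|R_v\setminus\operatorname{Err}(f)|\ge\zeta N$, and contains no input.

Fix $f$ and condition the data on $f\in V_S$. They remain Poisson outside $\operatorname{Err}(f)$. By a union bound, $f$ is then loose with probability at most $e^{-\zeta N/2}$.

This estimate is for a fixed $f$, whereas a sample from $\mathbb P_S$ depends on the data. However, looseness is decreasing in $S$ and $1/Z_0$ is increasing in $S$. So (S5), applied to the conditioned process, gives

$$\mathbf E\,\mathbb P_S[\text{loose}]=\int\mathbf E\Big[\frac{\mathbf 1\{f\in V_S,\ f\text{ loose}\}}{Z_0}\Big]\,\mathbb P(df)\le e^{-\zeta N/2}\int\mathbf E\Big[\frac{\mathbf 1\{f\in V_S\}}{Z_0}\Big]\,\mathbb P(df)=e^{-\zeta N/2}.$$

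Thus loose networks are rare.

*Step 4: concentration.* Let $\mathcal G$ consist of the solutions that are not loose and have $n\varepsilon\le(x_*+\zeta)N$. By (15) and Step 3, $\mathbb P_S[\mathcal G]\ge e^{-\delta N/8}$ whp. The version space is convex. By (S4), the networks at $H$-distance at least $\sqrt{\delta N}$ from $\mathcal G$ are rare.

So, outside a rare set, a solution $f'$ has $\hat f'\in B$ and lies within $H$-distance $\sqrt{\delta N}$ of some $f\in\mathcal G$. Put $u'=f'|_\Gamma$, and let $v\in\mathcal N$ approximate $u'-u$. Then $w_v$ lies pointwise between $0$ and $u'$, and $|u'|\le|w_v|+2\tau N/\lambda$.

By (17), $R_v\subset\operatorname{Err}(f')\cap T$, so $R_v$ contains no input. Since $f$ is not loose,

$$|R_v|\le n\varepsilon(f)+\zeta N\le(x_*+2\zeta)N.$$

The second inclusion of (17), together with (16), now gives $|\operatorname{Err}(f')\cap T|\le(x_*+3\zeta)N$. With Step 2, this shows that networks with $n\varepsilon>(x_*+4\zeta)N$ are rare.

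As $\zeta$ is arbitrary, this and Step 1 prove the first assertion. A rare set contributes at most $e^{-cN}=o(N/n)$ to $\varepsilon(V_S)$, so the two limits follow. ∎

### A.6 Exactly $n$ Examples

Couple the training set $S$ with Poisson samples $S_\pm$ of means $n\pm n^{2/3}$, so that $S_-\subset S\subset S_+$ whp. Information content increases with the sample, so its limit transfers to $S$. For any set $E$ of networks, whp,

$$\mathbb P_S[E]\le\mathbb P_{S_-}[E]\,\exp\big(\mathcal I[V_{S_+}]-\mathcal I[V_{S_-}]\big).$$

The exponent is $o(N)$ in probability, and the normalisations for $S_-$ and $S$ differ by factors tending to one. So the statements about rare sets transfer too, and with them the limit for $\varepsilon(V_S)$. This completes the proofs of Theorems 1 and 2. ∎
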